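\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\et}{\tilde{\eta}}
\newcommand{\fhat}{\widehat{f}_n}
\newcommand{\mhat}{\widehat{\mu}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{\bf Label Noise Estimation from Class Probabilities:
Consistency in Two Dimensions and Unavoidable Overshoot in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two classes are mutually irreducible, the label noise rates are determined
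by the extreme values of the corrupted class probability function. Blanchard,
Flaska, Handy, Pozzi and Scott estimate these values by percentiles of a kernel
logistic regression fit, and leave the improvement of this method open. We
determine when it can be made universally consistent. The percentile, the
regularization and the kernel may all change with the sample size, provided the
kernels are continuous and satisfy the usual estimation and uniform
approximation conditions. On $[0,1]^d$, a universally consistent choice exists
if and only if $d\le2$.

For $d\le 2$ we construct kernels for which even the raw maximum and minimum are
consistent. For $d\ge3$, every choice fails on a distribution with deterministic
clean labels and large anchor sets, where mixture proportion estimation converges
at a nearly parametric rate. The error is explicit: with any vanishing trimming
fraction, symmetric noise of $20\%$ is reported as less than $1.6\%$ for one
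class along a sequence of sample sizes. The cause is a failure of the maximum
principle that is uniform over kernels.
\end{abstract}

\section{Introduction}

Let $X$ be a feature vector in $\sX=[0,1]^d$ with label $Y\in\{0,1\}$. Under
asymmetric label noise the learner sees only a corrupted label $\Yt$, produced
with unknown flipping probabilities
\[
\mu_i=\Pr(\Yt=1-i\mid Y=i,\,X),\qquad i=0,1,
\]
that do not depend on $X$. The functions $\eta(x)=\Pr(Y=1\mid X=x)$ and
$\et(x)=\Pr(\Yt=1\mid X=x)$ then satisfy $\et=\mu_0+(1-\mu_0-\mu_1)\eta$.
\citet{bfhps} show that the noise is identifiable if $\mu_0+\mu_1<1$ and the
class-conditional distributions $P_0,P_1$ are mutually irreducible. The latter
condition means that $\eta$ has essential infimum $0$ and essential supremum $1$,
so that the essential extremes of $\et$ are
\begin{equation}\label{eq:ident}
\et_{\min}=\mu_0,\qquad \et_{\max}=1-\mu_1 .
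\end{equation}

That paper compares two ways of estimating the noise. The first, mixture
proportion estimation, is universally consistent. By their Theorem~14 it
converges at rate $\sqrt{\log n/n}$ under the condition
\begin{description}
\item[(C')] $\supp(P_0)\not\subset\supp(P_1)$ and
$\supp(P_1)\not\subset\supp(P_0)$.
\end{description}
The second is class probability estimation (CPE): fit $\et$ by kernel logistic
regression, and substitute a low and a high percentile of the fitted values into
\eqref{eq:ident}. They justify this approach only for fits that converge in
supremum norm, find it unreliable in experiments, and conclude that it needs more
work (their Sections 9--12). We ask whether any choice of kernel, regularization
and percentile gives it the distribution-free guarantee of the first approach.

Our first result is that such a choice exists for $d\le2$
(Theorem~\ref{thm:plane}). Convergence in supremum norm is not needed, and
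neither is trimming.

Our second and main result is that none exists for $d\ge3$
(Theorem~\ref{thm:main}). Trimming a nonvanishing fraction of the fitted values
is inconsistent for a simple reason. For a vanishing fraction, suppose the true
log-odds range over $[a,b]$. We construct a distribution satisfying {\bf (C')} on
which the estimate of $b$ is at least $b+(b-a)-o_P(1)$ along a subsequence. No
smoothness, translation invariance or eigenvalue decay is assumed, and the
kernels used at different sample sizes may be unrelated.

Finally, we treat the Gaussian kernel with bandwidth and regularization selected
by validation, which is close to the implementation of \citet{bfhps}. Here both
estimated noise rates can tend to zero along a subsequence, in every dimension
(Proposition~\ref{prop:gauss}).

\subsection{Related Work}

Estimators based on \eqref{eq:ident} were developed by \citet{liutao} and
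\citet{menon}, and became common in multiclass problems after \citet{patrini}.
\citet{reevea,reeveb} prove rates for nearest neighbor versions under smoothness
assumptions. Their analysis benefits from the fact that a local average of $\et$
cannot exceed $\et_{\max}$. Recently \citet{dejuan} bounded the error of the
anchor point estimator by a pointwise error of the fit, observed that this bound
suffers from the curse of dimensionality, and proposed an alternative. These
results leave open whether a well designed kernel fit, suitably trimmed, always
converges. We know of no earlier lower bound that covers all such fits.

Overshoot itself is a classical subject. The link between maximum principles and
norms that contract under truncation goes back to \citet{bd}, and
\citet{matheron} studied when kriging weights are nonnegative. Among recent
results, \citet{houli} construct particular Sobolev-equivalent kernels with badly
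behaved population bias. \citet{wu} quantifies the overshoot of bandlimited
operators on spheres, by a bound that vanishes when the bandwidth is large
relative to the reproduced degree. To defeat percentiles we need overshoot whose
height and probability mass are both bounded below, for every kernel and at a
prescribed level of regularization.

Several of our tools are borrowed. The planar construction is motivated by the
boundedness of truncation on Sobolev spaces of order slightly above one
\citep{bm,mn}. The lower bound uses essential families from dimension theory
\citep{hw}, the volume argument of \citet{besicovitch}, and the smoothing effect
of averaging over planes in $\R^3$ \citep[cf.][]{falconer}. Bad distributions for
different sample sizes are merged as in slow rate constructions
\citep{devroye}.

\subsection{Notation}

Let $s(t)=1/(1+e^{-t})$ and $L(y,t)=\log(1+e^t)-yt$. The corrupted logistic risk
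is $R(f)=\E L(\Yt,f(X))$, its infimum over measurable $f$ is $R^*$, and $P_X$ is
the law of $X$. Let $D(t,v)\ge0$ be the Bregman divergence of
$t\mapsto\log(1+e^t)$. For bounded $f$ and $v$,
\begin{equation}\label{eq:breg}
R(f)-R(v)=\int D(f,v)\,dP_X-\int(\et-s(v))(f-v)\,dP_X .
\end{equation}
If $v$ stays in a bounded set and $|t-v|$ is bounded away from zero, then so is
$D(t,v)$. We work with the flipping probabilities throughout. Given
$\Pr(\Yt=1)$, Bayes' rule converts them continuously to the contamination
proportions of \citet{bfhps} and back.

\subsection{Outline}

Section~\ref{sec:est} defines the estimator. Section~\ref{sec:plane} treats
$d\le2$. Section~\ref{sec:sep} states the geometric result behind the lower bound,
and Section~\ref{sec:lower} applies it to label noise. The three longer proofs
are collected in the appendix.

\section{The Estimator and the Challenge of Overshoot}\label{sec:est}

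For each $n$, let $k_n$ be a continuous positive semidefinite kernel on $\sX$ with
reproducing kernel Hilbert space $\sH_n$, and let $\lambda_n>0$. Write
$\|f\|_n^2=\lambda_n\|f\|_{\sH_n}^2$, with inner product $\ip{\cdot}{\cdot}_n$.
From $n$ iid corrupted examples compute
\[
\fhat=\mathop{\mathrm{arg\,min}}_{f\in\sH_n}\
\frac1n\sum_{i=1}^nL(\Yt_i,f(X_i))+\|f\|_n^2 .
\]
Evaluate $s(\fhat)$ at $n$ fresh feature vectors, and choose a rank
$1\le r_n\le n$. The {\em CPE estimator} takes $\mhat_0$ to be the $r_n$-th
smallest of these values and $1-\mhat_1$ to be the $r_n$-th largest. The
sequences $k_n,\lambda_n,r_n$ are deterministic, except in
Section~\ref{sec:gauss}.

The following conditions control the estimation error and the approximation
error, respectively.
\begin{description}
\item[(K1)] $\sup_xk_n(x,x)=o(n\lambda_n)$.
\item[(K2)] For every continuous $g$ on $\sX$ there are $g_n\in\sH_n$ with
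$\|g_n-g\|_\infty\to0$ and $\|g_n\|_n\to0$.
\end{description}
They hold for any fixed universal kernel when $\lambda_n\to0$ and
$n\lambda_n\to\infty$, which covers the kernels and schedules in Theorems 18 and
19 of \citet{bfhps}. They also allow shrinking bandwidths, and polynomial or
spline spaces of slowly growing dimension. Put $J_n(f)=R(f)+\|f\|_n^2$, and let
$f_n^*$ minimize $J_n$ over $\sH_n$.

\begin{lemma}\label{le:basic}
We have $\|\fhat\|_n\le1$ and $\|f_n^*\|_n\le1$. Under {\bf (K1)},
$\E[J_n(\fhat)-J_n(f_n^*)]\to0$ uniformly over all distributions. If {\bf (K2)}
also holds, then for each fixed distribution $s(f_n^*)$ and $s(\fhat)$ converge
to $\et$ in $L^2(P_X)$, the latter in probability.
\end{lemma}
\begin{proof}
The norm bounds follow by comparison with $f=0$. The loss is $1$-Lipschitz and
$L(y,0)=\log2$. Symmetrization and contraction therefore bound the expected
uniform deviation of the empirical risk on the unit ball by
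$4\sqrt{\sup_xk_n(x,x)/(n\lambda_n)}$, and $J_n(\fhat)-J_n(f_n^*)$ is at most twice
that deviation. Continuous functions have risks arbitrarily close to $R^*$, so
{\bf (K2)} gives $J_n(f_n^*)\to R^*$. Finally,
$R(f)-R^*\ge2\int(s(f)-\et)^2dP_X$ by Pinsker's inequality.
\end{proof}

It follows that universal consistency requires $r_n=o(n)$. Indeed, if
$r_n\ge qn$ along a subsequence for some $q>0$, take one atom in each class and
give class $1$ mass $q/2$. Then $1-\mhat_1\to\mu_0$ along that subsequence.

When $r_n=o(n)$, the lemma and the law of large numbers give
\begin{equation}\label{eq:easy}
\mhat_0\le\et_{\min}+o_P(1),\qquad 1-\mhat_1\ge\et_{\max}-o_P(1).
\end{equation}
The only remaining danger is that the fit leaves the range of $\et$ on a set too
heavy to be trimmed.

\section{Consistency in Dimensions One and Two}\label{sec:plane}

The penalty $\int|\nabla f|^2$ decreases under truncation and so prevents
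overshoot, but in the plane it has no reproducing kernel. We strengthen it by a
small amount $\alpha$. The truncation defect will be of order $\alpha$, while point
values are controlled with a constant of order only $\alpha^{-1/2}$.

\subsection{The Kernels}

For $f$ on the torus $(\R/\mathbb Z)^2$ and $h=2^{-j}$, put
$\Delta_{ij}f=f(\cdot+he_i)+f(\cdot-he_i)-2f$ and
\[
E_j(f)=4^j\sum_{i=1}^2\|f(\cdot+he_i)-f\|_2^2,\qquad
T_j(f)=4^{j-1}\sum_{i=1}^2\|\Delta_{ij}f\|_2^2 .
\]
The parallelogram law gives $T_j=E_j-E_{j-1}$. Also $E_0=0$, and $E_j(f)$
increases to $E_\infty(f)=\|\nabla f\|_2^2$. For $0<\alpha\le1/16$ define
\[
N(f)=\sum_{j\ge1}(1+\alpha)^jT_j(f),\qquad
\|f\|^2=\alpha^3\bar f^{\,2}+N(f),
\]
where $\bar f$ is the mean of $f$. We use the same letters for the associated
bilinear forms.

The form $N$ has Fourier multiplier
\[
\Psi(\xi)=\sum_{j\ge1}(1+\alpha)^j4^{j+1}\sum_{i=1}^2\sin^4(\pi2^{-j}\xi_i).
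\]
At most $3\cdot4^j$ frequencies satisfy $2^{j-2}<|\xi|_\infty\le2^{j-1}$, and each
of them has $\Psi(\xi)\ge(1+\alpha)^j4^j$. Hence
$\sum_{\xi\ne0}1/\Psi(\xi)\le3/\alpha$. The functions of finite norm thus form a
Hilbert space with the continuous kernel
\[
k^\alpha(x,y)=\alpha^{-3}+\sum_{\xi\ne0}\frac{\cos(2\pi\xi\cdot(x-y))}{\Psi(\xi)},
\]
and
\begin{equation}\label{eq:sup}
k^\alpha(x,x)\le2\alpha^{-3},\qquad \|f-\bar f\|_\infty\le\sqrt{3N(f)/\alpha}.
\end{equation}

\begin{lemma}\label{le:trunc}
Let $N(f)<\infty$, $t\in\R$ and $g=(f-t)_+$. Then $N(g)<\infty$ and
\[
N(f,g)\ge N(g)-12\alpha\sqrt{N(f)N(g)}.
\]
\end{lemma}
\begin{proof}
Let $u=(t-f)_+$. Both $g$ and $u$ have square integrable gradients, and
$E_\infty(g,u)=0$. If $g(x\pm he_i)u(x)>0$, then $g(x)=0$ and $u(x\pm he_i)=0$.
Since $g,u\ge0$, it follows that
\[
g(x\pm he_i)u(x)\le|\Delta_{ij}g(x)|\,|\Delta_{ij}u(x\pm he_i)|
\]
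for all $x$. As $gu=0$, integration gives $|E_j(g,u)|\le8\sqrt{T_j(g)T_j(u)}$.
Summing by parts,
\[
N_m:=\sum_{j\ge1}(1+\alpha)^{\min(j,m)}T_j
=(1+\alpha)^mE_\infty-\alpha\sum_{j=1}^{m-1}(1+\alpha)^jE_j .
\]
Therefore $|N_m(g,u)|\le8\alpha\sqrt{N_m(g)N_m(u)}$. Because $f-t=g-u$ and
$8\alpha\le\frac12$, this implies $N_m(g)+N_m(u)\le2N(f)$. Now let $m\to\infty$ in
$N_m(f,g)=N_m(g)-N_m(g,u)$.
\end{proof}

\subsection{Consistency Result}

Embed $\sX$ in the torus by $x\mapsto x/2$ if $d=2$, and by $x\mapsto(x/2,0)$ if
$d=1$.

\begin{thm}\label{thm:plane}
Let $d\le2$ and $\lambda_n=n^{-1/16}$, and let $k_n$ be the restriction to $\sX$ of
$k^{\alpha_n}$, where $\alpha_n=n^{-1/8}/16$. Then {\bf (K1)} and {\bf (K2)} hold.
For every $r_n=o(n)$, including $r_n=1$, and every distribution of $(X,\Yt)$,
\[
\mhat_0\to\et_{\min},\qquad 1-\mhat_1\to\et_{\max}\qquad\mbox{in probability.}
\]
\end{thm}
\begin{proof}
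Condition {\bf (K1)} follows from \eqref{eq:sup}. Each trigonometric polynomial has
norm bounded uniformly in $\alpha$, which gives {\bf (K2)}. Minimizing over
functions on the whole torus does not change the fits on $\sX$, so we do that.

Fix $t$ with $s(t)>\et_{\max}$, if there is one, and let $g=(f_n^*-t)_+$. By
Lemma~\ref{le:basic}, $g$ has a zero for large $n$. Then \eqref{eq:sup} gives
$\|g\|_\infty\le2\sqrt{3N(g)/\alpha_n}$, and hence
\[
\alpha_n^3|\bar f_n^*\,\bar g|\le4\alpha_n\|f_n^*\|\sqrt{N(g)}.
\]
The derivative of $J_n$ at $f_n^*$ in the direction $g$ vanishes, so
\[
2\lambda_n\big(N(f_n^*,g)+\alpha_n^3\bar f_n^*\,\bar g\big)
=\int(\et-s(f_n^*))\,g\,dP_X\le0 .
\]
With Lemma~\ref{le:trunc} this yields $\sqrt{N(g)}\le16\alpha_n\|f_n^*\|$. Since
$\|f_n^*\|\le\lambda_n^{-1/2}$, we obtain
$\|g\|_\infty\le56\sqrt{\alpha_n/\lambda_n}\to0$.

The empirical objective is $2\lambda_n$-strongly convex. Its gradient at $f_n^*$ is
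the centered average of $n$ iid vectors of norm at most $\sqrt{2\alpha_n^{-3}}$.
Consequently
\[
\E\|\fhat-f_n^*\|_\infty\le\frac{\alpha_n^{-3}}{\lambda_n\sqrt n}\to0 .
\]
Thus $\sup_xs(\fhat(x))\le\et_{\max}+o_P(1)$. The infimum is handled by exchanging
the labels, and \eqref{eq:easy} completes the proof.
\end{proof}

\section{Separators and Overshoot in Dimension Three}\label{sec:sep}

This section involves no randomness. Let $Q=[-1,1]^3$, let $\sG$ be a Hilbert
space, and let $\Phi:Q\to\sG$ be continuous. Each $f\in\sG$ defines a function
$f(x)=\ip{f}{\Phi(x)}$, and $\|f\|_\infty$ denotes its supremum norm on $Q$.

\begin{defn}
Let $A,B\subset Q$ be disjoint and closed. The {\em cost} of the pair $(A,B)$ is
\[
\inf\Big\{\tfrac12\|f\|^2+\|f\|_\infty:\ f\in\sG,\ f\ge1\mbox{ on }A,\
f\le-1\mbox{ on }B\Big\}.
\]
When the cost is finite, the unique minimizer is called the {\em separator} of
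$(A,B)$.
\end{defn}

If $f$ is the separator and $g$ is feasible, moving from $f$ toward $g$ shows that
\begin{equation}\label{eq:vi}
\|f\|^2\le\ip{f}{g}+\|g\|_\infty-\|f\|_\infty .
\end{equation}
The Lagrange multipliers in the next lemma will later become a data distribution.

\begin{lemma}\label{le:mult}
Let $f$ be the separator of a pair of cost $c$ with $A\cup B\ne\emptyset$, and let
$m=\|f\|_\infty$. There are positive measures $\nu_1,\nu_2,\nu_3,\nu_4$, carried by
the sets where $f$ equals $-m,-1,1,m$ respectively, such that
\[
\ip{f}{g}=\int g\,d(\nu_1-\nu_2+\nu_3-\nu_4)\qquad\mbox{for all }g\in\sG .
\]
The measure $\nu_1+\nu_4$ has mass one, and the four masses sum to at most $2c$.
In particular $|\ip{f}{g}|\le2c\|g\|_\infty$.
\end{lemma}
\begin{proof}
The function $2f$ is interior to the constraint set in $C(Q)$, so the sum and
chain rules for subdifferentials apply \citep[Chapter~I, Section~5]{et}. A
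subgradient of the supremum norm at $f$ has the form $\nu_4-\nu_1$ with total mass
one. An element of the normal cone of the constraint set has the form
$\nu_2-\nu_3$. This gives the identity. Taking $g=f$ shows that $\nu_2+\nu_3$ has
mass $\|f\|^2+m$, and $\|f\|^2+m+1\le2c$ because $m\ge1$.
\end{proof}

\begin{thm}\label{thm:geo}
For every $\Lambda\in(1,3)$ there is a number $M$, depending only on $\Lambda$, with
the following property. If the functions $1,x_1,x_2,x_3$ are represented by
elements of $\sG$ of norm at most $1/M$, then some pair of cost at most $M$ has a
separator $f$ with $\|f\|_\infty>\Lambda$.
\end{thm}

What matters is that $M$ depends neither on the size of $\Phi$ nor on its modulus
of continuity. This allows the kernel to change with $n$.

The proof, given in the appendix, is by descent. If no separator overshoots, a
step of width $\rho$ across a plane can be realized with squared norm $O(1/\rho)$.
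Subtracting the mean of two shifted steps preserves the separation near the
plane, and this is where $\Lambda<3$ is used. The resulting differences are nearly
orthogonal for different directions, so averaging over a two-parameter family of
directions makes the norm small. We obtain a smaller region whose opposite faces
are separated within the original cost bound. Repeating this contradicts the
continuity of $\Phi$.

\section{Inconsistency in Three or More Dimensions}\label{sec:lower}

Fix $\mu_0,\mu_1>0$ with $\mu_0+\mu_1<1$, and define $a<b$ by $s(a)=\mu_0$ and
$s(b)=1-\mu_1$. Call a distribution of $(X,Y)$ {\em simple} if it has finite
support and $Y$ is a function of $X$. Training labels are always corrupted with
rates $\mu_0,\mu_1$.

\subsection{Planting a Separator}

The next result adds a small amount of mass to a simple distribution in such a
way that kernel logistic regression reproduces an overshooting separator.

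\begin{prop}\label{prop:plant}
Let $d\ge3$ and assume {\bf (K1)} and {\bf (K2)}. Let $P^\circ$ be simple, with
$X$-support $Z$. Let $U\subset\sX$ be open and nonempty, and let
$\eps\in(0,\frac12)$. There exist $q>0$ and simple distributions
$(1-w_n)P^\circ+\omega_n$, where $\omega_n$ is a measure of mass $w_n\le\eps$ with
atoms in $U\setminus Z$, such that under the $n$-th distribution
\[
\Pr\Big(P_X\big\{x:\fhat(x)\ge2b-a-\eps\big\}\ge q\Big)\to1 .
\]
\end{prop}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let $d\ge3$, assume {\bf (K1)} and {\bf (K2)}, and let $r_n=o(n)$. There is a
distribution of $(X,Y)$ with the following properties.
\begin{enumerate}
\item The label $Y$ is a function of $X$. Each class has an atom of mass at least
$\frac14$ that is isolated in $\supp(P_X)$, so {\bf (C')} holds.
\item Along a sequence of sample sizes,
\[
\frac{\mhat_1}{1-\mhat_1}\le\frac{\mu_1}{1-\mu_1}\cdot
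\frac{\mu_0\mu_1}{(1-\mu_0)(1-\mu_1)}+o_P(1).
\]
\end{enumerate}
Consequently, for $d\ge3$ no CPE estimator satisfying {\bf (K1)} and {\bf (K2)} is
universally consistent, whatever the ranks $r_n$.
\end{thm}
\begin{proof}
Let $P^{(0)}$ have one atom of mass $\frac12$ in each class. Let $U$ be an open ball
whose closure avoids both atoms, and put $n_0=1$. For $j\ge1$ apply
Proposition~\ref{prop:plant} to $P^{(j-1)}$ with $\eps_j=2^{-j-1}/n_{j-1}$. Since
$r_n=o(n)$, a set of mass at least $q$ receives $r_n$ or more of the fresh points
with probability tending to one. We can therefore choose $n_j>n_{j-1}$ such that,
under the $n_j$-th distribution of the proposition, the event
\begin{equation}\label{eq:event}
1-\mhat_1\ge s(2b-a-\eps_j)
\end{equation}
has probability at least $1-2^{-j}$ at sample size $n_j$. Call this distribution
$P^{(j)}$.

The $P^{(j)}$ converge in total variation to a limit $P$, whose distance from
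$P^{(j)}$ is at most $\sum_{i>j}\eps_i\le2^{-j-1}/n_j$. The estimator uses $2n_j$
observations, so \eqref{eq:event} has probability at least $1-2^{1-j}$ under $P$.
Rewriting \eqref{eq:event} in terms of odds gives part 2. Part 1 holds because new
atoms are distinct from old ones and lie in $U$, and $\sum_j\eps_j\le\frac12$.

The second factor in part 2 is less than one, so $\mhat_1$ is inconsistent. Ranks
that are not $o(n)$ were excluded in Section~\ref{sec:est}.
\end{proof}

For $\mu_0=\mu_1=0.2$ the bound reads $\mhat_1\le1/65+o_P(1)$. On the same
distribution the fit $s(\fhat)$ is consistent in $L^2(P_X)$, and mixture proportion
estimation converges at rate $\sqrt{\log n/n}$.

The error can carry over to classification. The plug-in rule compares $s(\fhat)$
with $(1+\mhat_0-\mhat_1)/2$. For $\mu_0=0.05$ and $\mu_1=0.6$, this threshold
exceeds $0.44$ with probability tending to one along the subsequence, while
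$\et\le0.4$. The clean error rate then tends in probability to
$\Pr(Y=1)\ge\frac14$, although the Bayes error is zero.

{\bf Remark:} Some compatibility between the kernels and the topology of $\sX$ is
needed in Theorem~\ref{thm:main}. Composing the one-dimensional kernels of
Theorem~\ref{thm:plane} with a Borel injection of $[0,1]^d$ into $[0,1]$ gives
discontinuous kernels whose CPE estimator is universally consistent.

\subsection{Gaussian Kernels Tuned by Validation}\label{sec:gauss}

Theorem~\ref{thm:main} does not cover parameters chosen from the data. For the
Gaussian kernel $\exp(-|x-y|^2/2\sigma^2)$ a direct argument does. Let
$\Gamma_n\subset(0,1]\times(0,\infty)$ be a finite set of pairs $(\sigma,\lambda)$,
one of which, $(\sigma_n,\lambda_n)$, is smallest in both coordinates. Fit every
pair, and let $\fhat$ be the fit with the least logistic loss on an independent
corrupted sample of size $n$.

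\begin{prop}\label{prop:gauss}
Let $d\ge1$, $r_n=o(n)$, $\lambda_n\to0$ and
$n\lambda_n/\log(2|\Gamma_n|)\to\infty$. There is a distribution satisfying part 1
of Theorem~\ref{thm:main} for which both $\mhat_0$ and $\mhat_1$ tend to zero in
probability along a sequence of sample sizes.
\end{prop}

\section{Conclusion}

Among continuous kernels satisfying {\bf (K1)} and {\bf (K2)}, the CPE method can be
made universally consistent exactly when $d\le2$. In higher dimensions its
disadvantage relative to mixture proportion estimation cannot be removed by
redesigning the kernel, the regularization or the percentile. This supports using
the fit only to rank points, and then counting labels among the highest ranked,
as in the ROC method of \citet{bfhps} and in \citet{dejuan}.

Our counterexamples are discrete, depend on the estimator, and act along a
subsequence, so they do not exclude consistency under regularity assumptions on
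the distribution. We do not know whether Theorem~\ref{thm:geo} holds for every
finite $\Lambda$. If it does, the bound in Theorem~\ref{thm:main} improves to
$\mhat_1\to0$.

\appendix
\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:geo}}

Put $\gamma=(3-\Lambda)/2$ and $K=1+6/\gamma$. Fix a smooth probability density
$\varphi$ on $\R^3$ supported in $[-\frac12,\frac12]^3$. The letter $C$ denotes
constants that depend only on $\Lambda$. We will choose $\rho\in(0,1/16)$ depending
only on $\Lambda$, and then $M\ge\max(K,1/\rho)$ large enough for Step 3. Suppose,
for a contradiction, that the separator of every pair of cost at most $M$ is
bounded by $\Lambda$ in absolute value.

\medskip\noindent{\bf Step 1: Cheap cells cannot be small.}
A {\em cell} is a compact set $S\subset Q$ together with three pairs $(A_i,B_i)$ of
disjoint closed subsets of $S$, such that every continuous $g:S\to\R^3$ with
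$g_i>0$ on $A_i$ and $g_i<0$ on $B_i$, $i=1,2,3$, has a zero. The six sets are then
nonempty. A cell is {\em cheap} if each of its pairs has cost at most $K$. By the
Poincar\'e--Miranda theorem, $Q$ with its pairs of opposite faces is a cell. The
coordinate functions show that it is cheap.

Let $F_1,F_2,F_3$ be the separators of a cheap cell. For $x\in A_i$ and $y\in B_i$,
\[
2\le F_i(x)-F_i(y)\le\sqrt{2K}\,\|\Phi(x)-\Phi(y)\| .
\]
By uniform continuity, $\dist(A_i,B_i)\ge\delta$ for some $\delta>0$ that does not
depend on the cell. The map $x\mapsto(\dist(x,B_i))_{i\le3}$ is
$\sqrt3$-Lipschitz, and by the definition of a cell it takes every value in
$(0,\delta)^3$ on $S$. Thus $\vol(S)\ge(\delta/\sqrt3)^3$.

It therefore suffices to produce, from any cheap cell $S$, a cheap cell of at most
half its volume. Fix $S$ and write $F=(F_1,F_2,F_3)$.

\medskip\noindent{\bf Step 2: Subcells.}
For $z\in[-\frac12,\frac12]^3$ let $V=(F-z)/(4\rho)$ and
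\[
S_z=\{x\in S:|V(x)|_\infty\le1\},\quad A_{z,i}=S_z\cap\{V_i=1\},\quad
B_{z,i}=S_z\cap\{V_i=-1\}.
\]
We claim that this is a cell. Suppose that $g:S_z\to\R^3$ is continuous, has the
required signs, and has no zero. By compactness there is $\zeta\in(0,1)$ such that
$g_iV_i>0$ at all points of $S_z$ with $|V_i|\ge1-\zeta$. Let
$\chi=(|V|_\infty-1+\zeta)_+/\zeta$. The map equal to $(1-\chi)g+\chi V$ on $S_z$ and
to $V$ on $S\setminus S_z$ is continuous and has no zero. Since $V_i>1$ on $A_i$
and $V_i<-1$ on $B_i$, this contradicts the fact that $S$ is a cell.

By Fubini's theorem,
\begin{equation}\label{eq:vol}
\int\varphi(z)\vol(S_z)\,dz\le C\rho^3\vol(S).
\end{equation}

\medskip\noindent{\bf Step 3: Narrow steps.}
We treat the pair $(A_{z,1},B_{z,1})$; the other two are symmetric. For
$p\in\Pi=[-\frac14,\frac14]^2$ put $\theta_p=(1,p)\in\R^3$. For $|t|\le2$ let
$g=(\theta_p\cdot F-t\mathbf 1)/\rho$, where $\mathbf 1\in\sG$ represents the
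constant function and $\|\mathbf 1\|\le\rho$. Both $\|g\|$ and $\|g\|_\infty$ are at
most $C/\rho$. The pair $(\{g\ge1\},\{g\le-1\})$ therefore costs at most $C/\rho^2$,
and we take $M$ at least this large. Its separator $h$ then satisfies
$\|h\|_\infty\le\Lambda$. Lemma~\ref{le:mult} applied to $F_i$ gives
$|\ip{F_i}{h}|\le2K\Lambda$, so by \eqref{eq:vi},
\[
\|h\|^2\le\ip{h}{g}+\|g\|_\infty\le C/\rho+2\|h\| .
\]
Hence $\|h\|^2\le C/\rho$.

Round $(p,t)$ to a finite grid in $\Pi\times[-2,2]$ so fine that $\theta_p\cdot F-t$
changes by at most $\rho$ on $Q$, and let $h_{p,t}$ be the separator at the rounded
parameters. This is a measurable family with finitely many values, and
\begin{equation}\label{eq:steps}
\begin{gathered}
\|h_{p,t}\|^2\le C/\rho,\qquad\|h_{p,t}\|_\infty\le\Lambda,\\
\pm h_{p,t}\ge1\quad\mbox{wherever}\quad\pm(\theta_p\cdot F-t)\ge2\rho .
\end{gathered}
\end{equation}
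For $|t|>2$ set $h_{p,t}=0$. For $z\in\R^3$ define the elements of $\sG$
\[
H_p(z)=h_{p,\,\theta_p\cdot z},\qquad
u_p(z)=H_p(z)-\tfrac12\big(h_{p,\,\theta_p\cdot z-8\rho}
+h_{p,\,\theta_p\cdot z+8\rho}\big).
\]

Now let $z\in[-\frac12,\frac12]^3$, so that all three levels lie in $[-2,2]$. On
$S_z$ we have $|\theta_p\cdot(F-z)|\le6\rho$. By \eqref{eq:steps}, the two shifted
steps take values there in $[1,\Lambda]$ and $[-\Lambda,-1]$, respectively. Their
mean is thus at most $(\Lambda-1)/2=1-\gamma$ in absolute value on $S_z$. Moreover
$\theta_p\cdot(F-z)\ge2\rho$ on $A_{z,1}$, and $\theta_p\cdot(F-z)\le-2\rho$ on
$B_{z,1}$. So $u_p(z)\ge\gamma$ on $A_{z,1}$ and $u_p(z)\le-\gamma$ on $B_{z,1}$.
With $p$ uniform on $\Pi$, the average
\[
G_{z,1}=\gamma^{-1}\,\E_p\,u_p(z)
\]
is therefore feasible for $(A_{z,1},B_{z,1})$, and $\|G_{z,1}\|_\infty\le6/\gamma$.

\medskip\noindent{\bf Step 4: Near orthogonality.}
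For $p\ne p'$ let $e=(p-p')/|p-p'|$ and $w=8\rho\,(-p'\cdot e,\,e)/|p-p'|$. Then
\[
\theta_p\cdot w=8\rho,\qquad\theta_{p'}\cdot w=0,\qquad|w|\le16\rho/|p-p'| .
\]
Thus $u_p(z)=H_p(z)-\frac12H_p(z-w)-\frac12H_p(z+w)$, whereas $u_{p'}$ is unchanged
by translation by $w$. A change of variables gives
\begin{multline*}
\int\varphi(z)\ip{u_p(z)}{u_{p'}(z)}\,dz\\
=\int\big[\varphi(z)-\tfrac12\varphi(z+w)-\tfrac12\varphi(z-w)\big]
\ip{H_p(z)}{u_{p'}(z)}\,dz .
\end{multline*}
The bracket has $L^1$ norm at most $C\min(1,|w|^2)\le C|w|^{3/2}$, and the inner
product is at most $C/\rho$ in absolute value. The integral is therefore at most
$C\sqrt\rho\,|p-p'|^{-3/2}$. This bound is integrable over $\Pi\times\Pi$ because
$\Pi$ is two-dimensional. Hence
\[
\int\varphi(z)\|G_{z,1}\|^2dz\le C\sqrt\rho .
\]

Combining this with \eqref{eq:vol} and the same bound for the other two pairs,
\[
\int\varphi(z)\Big[\sum_{i=1}^3\|G_{z,i}\|^2+\frac{2\vol(S_z)}{\vol(S)}\Big]dz
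\le C\sqrt\rho .
\]
Choose $\rho$ so that the right side is less than one. For some $z$ in the support
of $\varphi$, the expression in brackets is then less than one. Each pair of the
cell $S_z$ costs at most $\frac12+6/\gamma\le K$, and
$\vol(S_z)\le\frac12\vol(S)$. By Step 1, this completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:plant}}

{\bf The distribution.} Choose $\beta\in(0,\frac{b-a}2)$ and $\Lambda\in(1,3)$ with
\[
\tfrac{a+b}2+\beta\Lambda\ge2b-a-\tfrac\eps2 ,
\]
and take $M$ from Theorem~\ref{thm:geo}. Identify $Q$ with a small
three-dimensional cube in $U\setminus Z$. Let $\sH_n^0$ consist of the functions in
$\sH_n$ that vanish on $Z$. For a constant $\tau>0$ chosen below, equip
$\sG_n=\sH_n^0\oplus\R^4$ with the norm
\[
\|(h,c)\|^2=\|h\|_n^2/\tau+|c|^2/M^2 ,
\]
and let $(h,c)$ act on $Q$ as $x\mapsto h(x)+c\cdot(1,x)$. The corresponding map
$\Phi$ is continuous because $k_n$ is.

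Theorem~\ref{thm:geo} provides a separator $f_n=(h_n,c_n)$ of cost at most $M$ with
$\|f_n\|_\infty>\Lambda$. The quantities $\|f_n\|_\infty$, $\|h_n\|_n$ and $|c_n|$ are
bounded in $n$. Take $\nu_1,\dots,\nu_4$ from Lemma~\ref{le:mult}. They lie on four
different level sets of $f_n$. Exchanging the two sets of the pair if necessary,
we may assume that $\nu_4$ has mass at least $\frac12$. By uniform continuity of
$\Phi$, we can replace each $\nu_i$ by a finitely supported measure of the same
mass on the same level set, in such a way that $\nu=\nu_1-\nu_2+\nu_3-\nu_4$
satisfies
\begin{equation}\label{eq:stat0}
\Big|\tau\int h\,d\nu-\ip{h_n}{h}_n\Big|\le\|h\|_n/n
\qquad\mbox{for all }h\in\sH_n^0 .
\end{equation}

Put $v_n=\frac{a+b}2+\beta f_n$ on $Q$, and $v_n=s^{-1}(\et)\in\{a,b\}$ on $Z$. Give
the atoms of $\nu_1$ and $\nu_3$ the clean label $1$. At these atoms
$v_n\le\frac{a+b}2+\beta<b$. Give the atoms of $\nu_2$ and $\nu_4$ the clean label
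$0$. At these atoms $v_n\ge\frac{a+b}2-\beta>a$. So $\et-s(v_n)$ has the sign of
$\nu$, and its absolute value is bounded below by a positive constant depending
only on $a,b,\beta$. Let $\omega_n$ have these labels and $X$-marginal
\[
\frac{2\tau\beta\,d\nu}{\et-s(v_n)} .
\]
As $\nu$ has total variation at most $2M$, we can fix $\tau$, independently of $n$,
so that $w_n\le\eps$. The atoms of $\nu_4$ receive total mass at least $\tau\beta$,
and $v_n\ge2b-a-\eps/2$ on them.

\medskip\noindent{\bf The fit.} All risks and probabilities now refer to
$(1-w_n)P^\circ+\omega_n$. By construction,
\begin{equation}\label{eq:resid}
(\et-s(v_n))\,dP_X=2\tau\beta\,d\nu .
\end{equation}

For each $z\in Z$, apply {\bf (K2)} to a continuous function that is $1$ at $z$ and
$0$ on the rest of $Z\cup Q$. The matrix of values of these approximants on $Z$
tends to the identity. Inverting it gives $\chi_{z,n}\in\sH_n$ that agree on $Z$
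with the indicator of $z$, tend to zero uniformly on $Q$, and satisfy
$\|\chi_{z,n}\|_n\to0$. Applying \eqref{eq:stat0} to $f-\sum_zf(z)\chi_{z,n}$ shows
that, uniformly over $f\in\sH_n$,
\begin{equation}\label{eq:stat}
\Big|\tau\int f\,d\nu-\ip{h_n}{f}_n\Big|\le o(1)\Big(\|f\|_n+\max_Z|f|\Big).
\end{equation}

On $Z\cup Q$, the function $v_n-\beta h_n$ is a linear combination, with bounded
coefficients, of five fixed continuous functions. By {\bf (K2)} there are
$g_n\in\sH_n$ such that $\|g_n-\beta h_n\|_n\to0$ and $g_n-v_n\to0$ uniformly on
$Z\cup Q$. Hence
\begin{equation}\label{eq:comp}
J_n(g_n)=R(v_n)+\|\beta h_n\|_n^2+o(1).
\end{equation}

The conditional risk of predicting $t$ is at least $\min(\et,1-\et)|t|$. Each point
of $Z$ retains at least half of its mass, and $R(\fhat)\le\log2+o_P(1)$ by
Lemma~\ref{le:basic}. Therefore $\max_Z|\fhat|=O_P(1)$. Using \eqref{eq:resid}, and
then \eqref{eq:stat} with $f=\fhat-g_n$, we find
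\[
\int(\et-s(v_n))(\fhat-v_n)\,dP_X=2\ip{\beta h_n}{\fhat-\beta h_n}_n+o_P(1).
\]
Together with \eqref{eq:breg} and \eqref{eq:comp}, this gives
\[
J_n(\fhat)-J_n(g_n)=\int D(\fhat,v_n)\,dP_X+\|\fhat-\beta h_n\|_n^2+o_P(1).
\]
The left side is at most $o_P(1)$ by the uniform statement in
Lemma~\ref{le:basic}. Since the $v_n$ are uniformly bounded, it follows that
$P_X\{|\fhat-v_n|>\eps/2\}\to0$ in probability. The proposition holds with
$q=\tau\beta/2$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

Let $P^\circ,Z,U,\eps$ be as in Proposition~\ref{prop:plant}. Choose
$t_1<a<t_2<t_3<b<t_4$ with $t_1<-1/\eps$ and $t_4>1/\eps$. The divided difference
coefficients $c_i=1/\prod_{j\ne i}(t_i-t_j)$ have signs $-,+,-,+$ and satisfy
$\sum_ic_i=\sum_ic_it_i=0$. Fix $x_*\in U\setminus Z$ in the interior of $\sX$, and
put
\[
\delta_n=\lambda_n^{1/3},\qquad x_i=x_*+\sigma_n\delta_nt_ie_1 .
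\]
For large $n$ these four points lie in $U\setminus Z$. Give them the clean labels
$0,0,1,1$, so that $s(t_i)-\et(x_i)$ has the sign of $c_i$. Let $\omega_n$ put mass
$\tau c_i/(s(t_i)-\et(x_i))$ at $x_i$, where $\tau>0$ makes the total mass $\eps$.
These masses do not depend on $n$. We work under $(1-\eps)P^\circ+\omega_n$, and set
$v(x_i)=t_i$ and $v=s^{-1}(\et)$ on $Z$.

Let $\|\cdot\|_\sigma$ be the norm associated with the Gaussian kernel of bandwidth
$\sigma$. Differentiating the kernel gives
\begin{equation}\label{eq:second}
|\partial_1^2f|\le\sqrt3\,\sigma^{-2}\|f\|_\sigma .
\end{equation}
Consider the functionals $f\mapsto f(z)$, $z\in Z\cup\{x_*\}$, and
$f\mapsto\sigma\partial_1f(x_*)$. Their Gram matrix is positive definite, since the
Gaussian has a positive Fourier transform. It is continuous in $\sigma$ and tends
to the identity as $\sigma\to0$, so its inverse is bounded on $(0,1]$. Hence there
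is $g_n$ with $\|g_n\|_{\sigma_n}=O(1/\delta_n)$ such that
\[
g_n=v\mbox{ on }Z,\qquad g_n(x_*)=0,\qquad\sigma_n\partial_1g_n(x_*)=1/\delta_n .
\]
By \eqref{eq:second}, $g_n(x_i)=t_i+O(\delta_n)$. Also
$\lambda_n\|g_n\|_{\sigma_n}^2\to0$. The uniform statement in Lemma~\ref{le:basic}
now shows that the fit with parameters $(\sigma_n,\lambda_n)$ has risk at most
$R(v)+o_P(1)$.

Every candidate fit has norm at most $\lambda_n^{-1/2}$ in its own space, so its
losses are bounded by $1+\lambda_n^{-1/2}$. Hoeffding's inequality on the
validation sample and a union bound over $\Gamma_n$ give
$R(\fhat)\le R(v)+o_P(1)$. Every candidate also has bandwidth at least $\sigma_n$,
so \eqref{eq:second} and Taylor's formula give
\[
\sum_ic_i\big(\fhat(x_i)-t_i\big)=O(\delta_n^2\lambda_n^{-1/2})\to0 .
\]
By \eqref{eq:breg}, $\int D(\fhat,v)\,dP_X\to0$ in probability, and so
$\fhat(x_i)\to t_i$ in probability. As $r_n=o(n)$, both $\mhat_0$ and $\mhat_1$ are at
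most $s(-1/\eps)$ with probability tending to one. The construction in the proof of
Theorem~\ref{thm:main}, with this event in place of \eqref{eq:event}, gives the
required distribution. \qed

\begin{thebibliography}{99}

\bibitem[Besicovitch(1952)]{besicovitch}
A.~S. Besicovitch. On two problems of Loewner. {\em J. London Math. Soc.},
27:141--144, 1952.

\bibitem[Beurling and Deny(1959)]{bd}
A.~Beurling and J.~Deny. Dirichlet spaces. {\em Proc. Natl. Acad. Sci. USA},
45:208--215, 1959.

\bibitem[Blanchard et~al.(2016)]{bfhps}
G.~Blanchard, M.~Flaska, G.~Handy, S.~Pozzi, and C.~Scott. Classification with
asymmetric label noise: Consistency and maximal denoising. {\em Electron. J.
Stat.}, 10:2780--2824, 2016. arXiv:1303.1208.

\bibitem[Bourdaud and Meyer(1991)]{bm}
G.~Bourdaud and Y.~Meyer. Fonctions qui op\`erent sur les espaces de Sobolev.
{\em J. Funct. Anal.}, 97:351--360, 1991.

\bibitem[de~Juan et~al.(2026)]{dejuan}
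X.~de~Juan, S.~Mazuelas, Y.~Zhu, and C.~Scott. Estimation of the label-noise
transition matrix with performance guarantees via selective classification.
arXiv:2609.39829, 2026.

\bibitem[Devroye(1982)]{devroye}
L.~Devroye. Any discrimination rule can have an arbitrarily bad probability of
error for finite sample size. {\em IEEE Trans. Pattern Anal. Mach. Intell.},
4:154--157, 1982.

\bibitem[Ekeland and Temam(1976)]{et}
I.~Ekeland and R.~Temam. {\em Convex Analysis and Variational Problems}.
North-Holland, 1976.

\bibitem[Falconer(1980)]{falconer}
K.~J. Falconer. Continuity properties of $k$-plane integrals and Besicovitch
sets. {\em Math. Proc. Cambridge Philos. Soc.}, 87:221--226, 1980.

\bibitem[Hou and Li(2026)]{houli}
Y.~Hou and Y.~Li. Kernel ridge regression over H\"older classes: Function and
derivative losses. arXiv:2607.26065, 2026.

\bibitem[Hurewicz and Wallman(1941)]{hw}
W.~Hurewicz and H.~Wallman. {\em Dimension Theory}. Princeton University Press,
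1941.

\bibitem[Liu and Tao(2016)]{liutao}
T.~Liu and D.~Tao. Classification with noisy labels by importance reweighting.
{\em IEEE Trans. Pattern Anal. Mach. Intell.}, 38:447--461, 2016.

\bibitem[Matheron(1986)]{matheron}
G.~Matheron. Sur la positivit\'e des poids de krigeage. Technical report, Centre
de G\'eostatistique, Fontainebleau, 1986.

\bibitem[Menon et~al.(2015)]{menon}
A.~K. Menon, B.~van Rooyen, C.~S. Ong, and R.~C. Williamson. Learning from
corrupted binary labels via class-probability estimation. In {\em ICML}, 2015.

\bibitem[Musina and Nazarov(2019)]{mn}
R.~Musina and A.~I. Nazarov. A note on truncations in fractional Sobolev spaces.
{\em Bull. Math. Sci.}, 9, 2019.

\bibitem[Patrini et~al.(2017)]{patrini}
G.~Patrini, A.~Rozza, A.~K. Menon, R.~Nock, and L.~Qu. Making deep neural
networks robust to label noise: A loss correction approach. In {\em CVPR}, 2017.

\bibitem[Reeve and Kab\'an(2019a)]{reevea}
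H.~W.~J. Reeve and A.~Kab\'an. Fast rates for a kNN classifier robust to unknown
asymmetric label noise. In {\em ICML}, 2019. arXiv:1906.04542.

\bibitem[Reeve and Kab\'an(2019b)]{reeveb}
H.~W.~J. Reeve and A.~Kab\'an. Classification with unknown class-conditional label
noise on non-compact feature spaces. In {\em COLT}, 2019. arXiv:1902.05627.

\bibitem[Wu(2026)]{wu}
H.-N. Wu. Positivity loss in bandlimited spectral reproduction on spheres.
arXiv:2609.02695, 2026.

\end{thebibliography}
\end{document}
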